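# Windy Postman polyhedra of superquadratic Chvátal rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The odd-cut and zigzag inequalities for the Windy Postman Problem (WPP) follow from its standard formulation after at most two rounds of Chvátal–Gomory cuts. We study how many rounds the whole polyhedron needs. For infinitely many $n$, we construct a simple cubic graph on $n$ vertices that requires $\Omega(n^{8/3}/\log^{5/3}n)$ rounds. This exceeds by a polynomial factor the Chvátal rank of every polytope in the unit cube with the same number of variables. For a constant $\gamma>0$, the bound persists if we first add all valid inequalities with integer coefficients of absolute value at most $2^{\gamma n}$, and all weak configuration inequalities with at most $\gamma\sqrt n/\log n$ parts. The standard formulation of the Mixed Chinese Postman Problem has the same lower bound. Finally, we show that $O(n^3\log n)$ rounds suffice on every connected cubic graph.

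**Key Words:** Polyhedral Combinatorics, Chvátal Rank, Arc Routing, Windy Postman Problem, Mixed Chinese Postman Problem.

## 1 Introduction

This paper concerns the polyhedron of the Windy Postman Problem (WPP). We are given a connected graph with $n$ vertices and $m$ edges, in which the cost of an edge depends on the direction of travel, and we look for a cheapest closed walk that uses every edge. The problem is due to Minieka ([10]) and includes the NP-hard Mixed Chinese Postman Problem (MCPP, [11]).

The standard linear relaxation is integral on Eulerian graphs ([14]). On series-parallel graphs it becomes integral when the odd-cut inequalities of [9] are added ([15]). Corberán, Oswald, Plana, Reinelt & Sanchis ([4]) computed the polyhedra of the graphs with up to four vertices and ten edges, and found that the odd zigzag inequalities of [5] and two new zigzag families complete the description. They derived all three families with two rounds of mod-2 cuts, and used repeated mod-$k$ separation ([2]) in a branch-and-cut algorithm. We ask how far these two methods, lifting from small graphs and repeated rounding, can be taken towards a complete description.

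The number of rounds needed is the Chvátal rank. Chvátal, Cook & Hartmann ([3]) bounded it from below for several classical formulations, but their bounds do not exceed the number of variables. For polytopes in $[0,1]^d$, Eisenbrand & Schulz ([8]) proved the upper bound $O(d^2\log d)$, recently improved to $O(d^2)$ by Del Pia ([7]). Rothvoß & Sanità ([12]) obtained rank $\Omega(d^2)$ by adding a fractional vertex to a partly random knapsack polytope. We know of no published superlinear bound for a postman problem.

We show that the largest rank of the WPP formulation over cubic graphs with at most $n$ vertices lies between
$$\Omega\big(n^{8/3}/\log^{5/3}n\big)\qquad\text{and}\qquad O(n^3\log n).$$
The formulation has at most $3n$ variables, so the lower bound is out of reach for any 0/1 problem of that dimension. With general integer variables, a large rank is easily produced by large data. Here all the data are $0$ or $\pm1$, and the vertices of the integer hull have entries at most $m$. The construction is explicit, and the bound survives the addition of all facets lifted from graphs with up to $\gamma\sqrt n/\log n$ vertices, for a constant $\gamma>0$.

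Section 2 fixes the notation and states the known results that we use. The graphs are built in Section 3, and Section 4 studies the inequalities that can cut off a particular fractional solution. The lower bound is proved in Section 5 and the upper bound in Section 6.

## 2 Problem formulation and known results

Let $G=(V,E)$ be connected and loopless; parallel edges are allowed. Each edge $\{i,j\}$ has two variables, $x_{ij}$ and $x_{ji}$, which count its traversals in each direction. Let $P(G)$ be the polyhedron defined by

$$x_{ij}+x_{ji}\ge1\qquad\forall\{i,j\}\in E,\tag{1}$$
$$\sum_{\{i,j\}\in\delta(i)}(x_{ij}-x_{ji})=0\qquad\forall i\in V,\tag{2}$$
$$x\ge0.\tag{3}$$

Its integer points are called *tours*, and $\mathrm{WPP}(G)$ is their convex hull. Equations (2) define the affine hull of $\mathrm{WPP}(G)$ (see [4, 9]). The MCPP formulation is obtained by fixing to zero the forbidden direction of each one-way edge.

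A valid inequality is a *weak configuration inequality with $\kappa$ parts* if $V$ can be partitioned into $\kappa$ sets, each inducing a connected subgraph, so that the edges inside the sets have zero coefficients ([6]). Shrinking the sets gives its *configuration graph*.

The *Chvátal closure* of a rational polyhedron $Q$ is
$$Q'=\{x\in Q:\ ax\ge\lceil\beta\rceil\text{ whenever }a\text{ is integral and }ax\ge\beta\text{ is valid for }Q\}.$$
Thus $Q'$ satisfies all the mod-$k$ cuts of $Q$, for every $k$. Put $Q^{(0)}=Q$ and $Q^{(r+1)}=(Q^{(r)})'$. The *Chvátal rank* of $Q$ is the least $r$ for which $Q^{(r)}$ is the integer hull of $Q$. The following facts are proved in [13, Chapter 23].

**Proposition 1** *If $Q$ is a rational polyhedron, so is $Q'$. If $F$ is a face of $Q$, then $F^{(r)}=Q^{(r)}\cap F$ for all $r$.*

## 3 A family of cubic graphs

Let $t$ be a sufficiently large integer and put
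$$N=t^3,\qquad K=4t^5,\qquad H=16K.$$
We index the first $N$ primes by the triples $g\in\{1,\dots,t\}^3$. They satisfy $p_g\le N^2$. Let $q_g=Hp_g$.

The tours in one face of our polyhedron will send a large flow between one of three pairs of terminals in a common network. An integer inequality that is nearly tight for all three flows must respect most of the ties between shortest paths. The ties in the gadget associated with $g$ force a certain number to be a multiple of $q_g$, and all the gadgets refer to essentially the same number.

### 3.1 The network

Every node $v$ will have a position $\pi(v)\in\mathbb R^3$. The *length* of an arc $(u,v)$ is $\max_k(\pi_k(v)-\pi_k(u))$, and the arc is *$k$-tight* if the maximum is attained at $k$. Equivalently, $\mu_k(\pi(v)-\pi(u))\ge0$, where
$$\mu_k(w)=w_k-\max_{i\ne k}w_i.$$

If $\pi_i-\pi_j$ has the same value at $u$ and $v$, then one of the arcs $(u,v)$ and $(v,u)$ is both $i$-tight and $j$-tight. Joining $u$ and $v$ by a *link of type $\{i,j\}$* means adding such an arc.

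Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the unit vectors, with indices taken modulo 3, and define
$$w_g=\sum_{l=1}^3 g_l\,(3t)^l\,(\mathbf e_{l+1}-\mathbf e_{l+2}).$$
For $s>1$ write $s'=\lceil s/2\rceil$ and $s''=\lfloor s/2\rfloor$. Let $S_g$ be the smallest set that contains $q_g$ and, with each $s>1$, contains $s'$ and $s''$. Each level of halving produces at most two numbers, so $|S_g|=\Theta(\log N)$.

*Gadget $g$* has nodes $O$, $A_s$, $B_s$ ($s\in S_g$) and $C_s$ ($s\in S_g\setminus\{1\}$), at the respective positions
$$w_g,\qquad w_g+\frac{(s,0,0)}{q_g},\qquad w_g+\frac{(s,s,0)}{q_g},\qquad w_g+\frac{(s,s'',0)}{q_g}.$$
We add a superscript $g$ when necessary. The gadget is the classical construction of sums with three families of parallel lines.

The *outer* nodes are $O^*,A^*,B^*$, at $(0,0,0)$, $(1,0,0)$, $(1,1,0)$, and two nodes $I_g,J_g$ for each $g$, at $(\xi_g,0,0)$ and $(\xi_g+1,1,0)$, where $\xi_g=(w_g)_1-(w_g)_3$. The gadget nodes and the outer nodes are called *points*. They are joined by the following links.

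| Type | Links in each gadget | Outer links |
|---|---|---|
| $\{2,3\}$ | $OA_s,\ \ C_sB_{s''}$ | $O^*A^*,\ \ I_gO^*,\ \ J_gB^*$ |
| $\{1,3\}$ | $A_sB_s,\ \ C_sA_s$ | $A^*B^*,\ \ I_gO^g,\ \ J_gA^g_{q_g}$ |
| $\{1,2\}$ | $OB_s,\ \ C_sA_{s'}$ | $O^*B^*,\ \ I_gJ_g$ |

There are $5N+3\le8N$ outer links. Let $\ell=\Theta(\log N)$ be the largest number of links in a gadget. Note that $O^*\to B^*\to A^*\to O^*$ is a directed triangle of length 1. Likewise, $O\to B_1\to A_1\to O$ is a directed triangle in each gadget.

The next lemma lets $t$ paths of $k$-tight arcs visit all $t^3$ gadgets, for each $k$. It uses the lexicographic arrangement that shows the Erdős–Szekeres theorem to be sharp. The cubic count was suggested by the bounds on intersections of directed shortest paths in [1].

**Lemma 1** *For each $k\in\{1,2,3\}$ and $i\in\{1,\dots,t\}$, the triples with $g_k=i$ can be ordered so that $\mu_k(w_{g'}-w_g)\ge t$ whenever $g$ precedes $g'$.*

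**Proof:** For $l\ne k$, the $k$-th coordinate of $\mathbf e_{l+1}-\mathbf e_{l+2}$ is some $\theta_l=\pm1$, and $\mu_k(\theta_l(\mathbf e_{l+1}-\mathbf e_{l+2}))=1$. Order the triples lexicographically by the two numbers $\theta_lg_l$, the larger index $l$ being compared first.

Let $g$ precede $g'$, and let $l$ be the largest index at which they differ. On the $l$-th term of $w_{g'}-w_g$, the value of $\mu_k$ is at least $(3t)^l$. There is at most one other nonzero term, and its entries have absolute value at most $t(3t)^{l-1}$. Hence $\mu_k(w_{g'}-w_g)\ge(3t)^l-2t(3t)^{l-1}\ge t$. ♦

We call these $t$ ordered sets the *$k$-tracks*. For each $k$, give gadget $g$ an entrance node at $w_g-\mathbf e_k$ and an exit node at $w_g+\mathbf e_k$. Add also a source $v_k^-$ at $-L\mathbf e_k$ and a sink $v_k^+$ at $L\mathbf e_k$. Let $D_k$ consist of:

- the links whose type contains $k$,
- arcs from the $k$-th entrance of each gadget to all its points, and from these points to its $k$-th exit,
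- for each $k$-track, arcs from $v_k^-$ to the first entrance, from each exit to the next entrance, and from the last exit to $v_k^+$, and
- arcs from $v_k^-$ to every point, and from every point to $v_k^+$.

The points of gadget $g$ lie in $w_g+[0,1]^3$. By this fact and Lemma 1, every arc of $D_k$ is $k$-tight if $L$ is large enough.

Let $D=D_1\cup D_2\cup D_3$. Summing the differences of $\pi_k$ shows that a nonnegative flow of value $\Lambda$ from $v_k^-$ to $v_k^+$ in $D$ satisfies
$$\text{total length}\ \ge\ 2L\Lambda,\quad\text{with equality if it uses only arcs of }D_k.\tag{4}$$

### 3.2 Selecting one of the three flows

Put $\Lambda=48N\ell$. We extend $D$ to a flow problem with two kinds of arcs. A *free* arc carries any nonnegative integer, and a *double* arc carries 0 or 2. The arcs of $D$ are free, and its nodes have no supply or demand.

Add a node $o^-$ with supply 2 and a node $o^+$ with demand 2. For each $k$, add a *ring* with nodes $b_i,z_i$, where $i$ is taken modulo $\Lambda+2$:

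- Each $z_i$ has demand 1, and free arcs go from $b_i$ to $z_{i-1}$ and $z_i$.
- For odd $i$, node $b_i$ has no supply and one entering double arc. This arc comes from $o^-$ if $i=1$, and from $v_k^+$ otherwise.
- For even $i$, node $b_i$ has supply 2 and one leaving double arc. This arc goes to $o^+$ if $i=2$, and to $v_k^-$ otherwise.

The ring is the usual consistency device of NP-hardness reductions. Each of its free arcs carries at most one unit, so each $b_i$ serves both of its neighbours or neither. Hence either exactly the odd nodes serve, and all the double arcs of the ring carry 2, or exactly the even nodes serve, and they all carry 0. The supply of $o^-$ puts exactly one ring in the first state.

The solutions are therefore given by an index $k$ and an arbitrary nonnegative integer flow of value $\Lambda$ from $v_k^-$ to $v_k^+$ in $D$.

### 3.3 The graph and a fractional solution

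Regard each arc $(u,v)$ as an edge, and encode its flow $f$ by
$$(x_{uv},x_{vu})=\begin{cases}(1+f,\ 0),&\text{on a free arc},\\ (f/2,\ 1-f/2),&\text{on a double arc}.\end{cases}$$
Then $x_{uv}-x_{vu}=f\pm1$. Flow conservation at $v$ thus says that the net outflow of $x$ at $v$ is a fixed integer $\beta_v$, where $|\beta_v|\le\deg(v)+2$ and $\sum_v\beta_v=0$.

Add a hub vertex and join it to each $v$ by $|\beta_v|+4$ edges. Orient these edges so that their net number entering $v$ is $\beta_v$, and give them the values $(1,0)$. Call the resulting multigraph $\hat G$. The forms prescribed for the three kinds of edges amount to setting some of the inequalities (1) and (3) to equality. They define a face $F$ of $P(\hat G)$, whose tours are exactly the encoded solutions of Section 3.2.

Now replace each vertex of $\hat G$ by a cycle with one vertex for each incident edge. This gives a simple connected cubic graph $G$ with
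$$n=2|E(\hat G)|=\Theta(N\log N)\tag{5}$$
vertices. Orient each new cycle and choose a root on it. A traversal from $u$ to $v$ of an edge of $\hat G$ extends, along the oriented cycles, to a path from the root of $u$ to the root of $v$.

We *lift* a vector from $\hat G$ to $G$ by replacing each traversal by this path and adding two turns around every new cycle. Lifting is affine, maps $P(\hat G)$ into $P(G)$, and maps tours to tours. Restriction to $E(\hat G)$ undoes it and also maps tours to tours. For an arc $e$ of $D$, let $\chi_e$ be the incidence vector of its path. Raising the flow on $e$ by one adds $\chi_e$ to the lifted vector.

We define a random tour of $G$. Choose $k$ uniformly, and then choose a path of $D_k$ from $v_k^-$ to $v_k^+$ by one of the following rules, each with probability $1/2$.

1) Choose a $k$-track uniformly and follow it. In each gadget, go from the entrance to the exit through one link, chosen uniformly among the links of that gadget in $D_k$.

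2) Choose an outer link $(u,v)$ of $D_k$ uniformly, and take the path $v_k^-,u,v,v_k^+$.

Send all $\Lambda$ units along this path, encode the solution, and lift it. For a given $k$ and a link $e$ of $D_k$,
$$\Pr[k\text{ is chosen and }e\text{ is used}]\ \ge\ \begin{cases}1/(6t\ell),&\text{for a gadget link},\\ 1/(48N),&\text{for every link}.\end{cases}\tag{6}$$

Let $y\in\mathrm{WPP}(G)$ be the expectation of this tour. Let $d$ be the sum of the vectors $\chi_e$ over the triangle $O^*B^*A^*$, and let $d_g$ be their sum over the triangle $OB_1A_1$ of gadget $g$. Each of these sums has $\ell_1$-norm at most $3n$.

**Lemma 2** *For $0<\varepsilon\le1$, the point $y-\varepsilon d$ belongs to $P(G)\setminus\mathrm{WPP}(G)$.*

**Proof:** By (6), the expected flow on every link is at least 1. Subtracting $\varepsilon$ around the triangle therefore gives a point of $F$, whose lift is $y-\varepsilon d$. By (4), its flow in $D$ has length $2L\Lambda-\varepsilon$.

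If $y-\varepsilon d$ were a convex combination of tours, their restrictions to $\hat G$ would all lie in the face $F$. Each would then have a flow of length at least $2L\Lambda$, a contradiction. ♦

## 4 Inequalities that cut off the fractional solution

For $a\in\mathbb R^{2|E|}$ bounded below on $\mathrm{WPP}(G)$, define the *slack*
$$\sigma(a)=ay-\min\{ax:\ x\in\mathrm{WPP}(G)\}.$$
A valid inequality with left-hand side $ax$ can be violated by $y-\varepsilon d$ only if $\varepsilon\,ad>\sigma(a)$.

Fix such an $a$, and give each arc $e$ of $D$ the cost $a\chi_e$. No directed cycle has negative cost, since a cycle can be added to a solution any number of times. Let $\alpha_k(v)$ be the least cost of a path from $v_k^-$ to $v$ in $D_k$. The reduced costs
$$\tau_k(e)=a\chi_e+\alpha_k(u)-\alpha_k(v),\qquad e=(u,v)\in D_k,$$
are nonnegative. Let $\rho$ be the largest reduced cost of a link, and $\rho_g$ the largest one in gadget $g$.

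On the points, define $X=\alpha_1-\alpha_3$ and $Y=\alpha_2-\alpha_3$, and put $\varphi_g(s)=X(A^g_s)-X(O^g)$. If $a$ is integral, so are all the values $\rho_g$ and $\varphi_g(s)$.

**Lemma 3** *The following inequalities hold, (8) and (9) for every $g$:*
$$\sigma(a)\ge\rho,\qquad \sigma(a)\ge8t^2\sum_g\rho_g,\tag{7}$$
$$|\varphi_g(q_g)-q_g\varphi_g(1)|\le6q_g\rho_g,\tag{8}$$
$$|\varphi_g(q_g)-ad|\le8\rho,\qquad|\varphi_g(1)-ad_g|\le5\rho.\tag{9}$$

**Proof:** In the random tour, replace the chosen path by a cheapest path of $D_k$. The result is a tour, and its $a$-cost is smaller by $\Lambda$ times the sum of $\tau_k$ over the chosen path. Taking expectations and using (6) gives (7), since $\Lambda/(48N)\ge1$ and $\Lambda/(6t\ell)=8t^2$.

Along a link $e$ of type $\{i,j\}$, the function $\alpha_i-\alpha_j$ changes by $\tau_j(e)-\tau_i(e)$. Hence links of types $\{1,3\}$, $\{2,3\}$ and $\{1,2\}$ preserve $X$, $Y$ and $X-Y$, respectively, up to an error of at most $\rho$. Within gadget $g$ the error is at most $\rho_g$.

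For $s>1$, the three links at $C_s$ give, with error at most $3\rho_g$,
$$X(A_s)\approx X(C_s)=(X-Y)(C_s)+Y(C_s)\approx(X-Y)(A_{s'})+Y(B_{s''}).$$
Three further links give $Y(A_{s'})\approx Y(O)$ and $Y(B_{s''})\approx X(A_{s''})-(X-Y)(O)$. Substituting, we obtain
$$|\varphi_g(s)-\varphi_g(s')-\varphi_g(s'')|\le6\rho_g.$$
By induction, $|\varphi_g(s)-s\varphi_g(1)|\le6(s-1)\rho_g$, which proves (8).

Express the cost of $(O^*,B^*)$ through $\alpha_2$, and the costs of $(B^*,A^*)$ and $(A^*,O^*)$ through $\alpha_3$. This shows that $ad$ equals $Y(B^*)-Y(O^*)$ plus three reduced costs. The five links at $I_g$ and $J_g$ give, with total error at most $5\rho$,
$$\varphi_g(q_g)\approx X(J_g)-X(I_g)\approx Y(J_g)-Y(I_g)\approx Y(B^*)-Y(O^*).$$
This proves the first part of (9).

In the same way, $ad_g$ is within $3\rho$ of $Y(B_1)-Y(O)$. The links $OB_1$ and $A_1B_1$ show that this difference is within $2\rho$ of $\varphi_g(1)$. ♦

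### 4.1 Integer coefficients

**Proposition 2** *Every integral vector $a$ that is bounded below on $\mathrm{WPP}(G)$ satisfies at least one of the following conditions:*

*(i) $\sigma(a)\ge K$,*

*(ii) $|ad|\le8\sigma(a)$,*

*(iii) $|ad|\ge KN^{N/3}$.*

**Proof:** Suppose that $\sigma(a)<K$, and call $g$ *exact* if $\rho_g=0$. By (7), $\rho<K$ and $\sum_g\rho_g<N/2$. Since the $\rho_g$ are nonnegative integers, more than $N/2$ gadgets are exact.

For exact $g$, (8) shows that $\varphi_g(q_g)$ is a multiple of $q_g=Hp_g$. By (9), any two of these numbers differ by less than $16K=H$. They therefore have a common value $U$.

If $U=0$, then (9) and (7) give (ii). Otherwise, $U/H$ is a nonzero integer divisible by more than $N/2$ different primes. For large $t$ we then have
$$|ad|\ge H\lceil N/2\rceil!-8K\ge KN^{N/3},$$
which is (iii). ♦

### 4.2 Small coefficients and small configuration graphs

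Call a valid inequality for $\mathrm{WPP}(G)$ *$\gamma$-small* if either

(a) the coefficients of its variables are integers of absolute value at most $2^{\gamma n}$, or

(b) it is a weak configuration inequality with at most $\gamma\sqrt n/\log n$ parts.

For large $n$, class (a) contains all odd-cut and zigzag inequalities. Class (b) places no restriction on the coefficients or on the number of edges of the configuration graph.

**Proposition 3** *For every sufficiently small constant $\gamma>0$ and all large $t$, the points $y-\varepsilon d$ with $0\le\varepsilon\le N^{-N/4}$ satisfy all $\gamma$-small inequalities.*

**Proof:** It suffices to prove that the coefficient vector satisfies
$$|ad|\le N^{N/4}\sigma(a).\tag{10}$$

In case (a), we have $|ad|\le3n2^{\gamma n}\le N^{N/4}$ for small $\gamma$, by (5). This excludes condition (iii) of Proposition 2, and either of the other conditions then gives (10).

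Consider case (b), with $\kappa$ parts. Call a direction $(i,j)$ of an edge *heavy* if it is the direction of a link or follows one of the oriented cycles. By (6), the random tour has $x_{ij}\ge2$ with probability at least $1/(48N)$. The *class* of $(i,j)$ is the ordered pair of parts containing $i$ and $j$.

Let $(i,j)$ and $(i',j')$ be heavy and of the same class. In a tour with $x_{ij}\ge2$, one traversal of $(i,j)$ can be replaced by a traversal of $(i',j')$ together with two walks of zero cost inside the parts. Hence $\sigma(a)\ge(a_{ij}-a_{i'j'})/(48N)$, and by symmetry
$$|a_{ij}-a_{i'j'}|\le48N\sigma(a).\tag{11}$$

Fix a set $\Gamma$ of $\lfloor N/10\rfloor$ gadgets. For each subset of $\Gamma$, the sum of its vectors $d_g$ consists of fewer than $n^2$ traversals, all of them heavy. Counting these traversals by class has at most $n^{2\kappa^2}$ possible outcomes. By (5), this is less than $2^{|\Gamma|}$ when $\gamma$ is small.

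Two different subsets therefore have the same counts. Let $\eta\in\{0,\pm1\}^\Gamma$ be the difference of their incidence vectors. Pairing traversals of the same class and using (11), we get
$$\Big|\sum_{g\in\Gamma}\eta_g\,ad_g\Big|\le48Nn^2\sigma(a).$$
Lemma 3 gives $|ad_g-ad/q_g|\le12\sigma(a)$, and so
$$\frac{|ad|}{H}\,\Big|\sum_{g\in\Gamma}\frac{\eta_g}{p_g}\Big|\le60Nn^2\sigma(a).$$

Multiplying the last sum by $\prod_{g\in\Gamma}p_g\le N^{N/5}$ gives an integer. This integer is nonzero, because it is not divisible by any $p_g$ with $\eta_g\ne0$. Thus $|ad|\le60HNn^2N^{N/5}\sigma(a)$, which implies (10) for large $t$. ♦

## 5 A lower bound on the Chvátal rank

**Theorem 1** *There is a constant $\gamma>0$ such that, for all large $t$, the cubic graph $G$ of Section 3 has the following property. Every rational polyhedron $R$ obtained from $P(G)$ by adding $\gamma$-small inequalities, including $P(G)$ itself, has Chvátal rank greater than $\gamma\,n^{8/3}/\log^{5/3}n$.*

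**Proof:** We follow a segment through the successive closures, as Rothvoß & Sanità do in [12]. Let
$$\varepsilon_r=N^{-N/4}(1-1/K)^r.$$
We claim that $y-\varepsilon_rd\in R^{(r)}$ as long as $\varepsilon_r\ge N^{-N/3}$. For $r=0$, this follows from Lemma 2 and Proposition 3.

Assume that $\varepsilon_r\ge N^{-N/3}$ and $y-\varepsilon_rd\in R^{(r)}$. The point $x^*=y-\varepsilon_{r+1}d$ lies in $R^{(r)}$ by convexity. Let $ax\ge\beta$ be valid for $R^{(r)}$, with $a$ integral. We must show that $ax^*\ge\lceil\beta\rceil$.

If $\varepsilon_{r+1}\,ad\le\sigma(a)$, then $ax^*$ is at least the smallest $a$-cost of a tour, which is at least $\lceil\beta\rceil$.

Otherwise $\varepsilon_r\,ad>\sigma(a)\ge0$. Since $\varepsilon_r\le1/8$, condition (ii) of Proposition 2 fails. Each of conditions (i) and (iii) now gives $\varepsilon_r\,ad\ge K$, and hence
$$ax^*=a(y-\varepsilon_rd)+\frac{\varepsilon_r\,ad}{K}\ge\beta+1.$$
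This proves the claim.

Since $1-1/K\ge e^{-2/K}$, the claim applies to every $r\le\frac1{24}KN\ln N$. By Lemma 2, $R^{(r)}\ne\mathrm{WPP}(G)$ for all these $r$. Finally, (5) gives
$$KN\ln N=\Theta(t^8\log t)=\Theta\big(n^{8/3}/\log^{5/3}n\big),$$
and it remains only to take $\gamma$ small enough. ♦

**Corollary 1** *For the same graphs and $r=\lfloor\gamma n^{8/3}/\log^{5/3}n\rfloor$, there is a facet of $\mathrm{WPP}(G)$ such that no inequality inducing it is $\gamma$-small or valid for $P(G)^{(r)}$.*

**Proof:** The point $y-\varepsilon_rd$ satisfies (2) but lies outside $\mathrm{WPP}(G)$. Hence, for some facet, it violates every inequality that induces that facet. The same point belongs to $P(G)^{(r)}$ and satisfies all $\gamma$-small inequalities. ♦

**Corollary 2** *For infinitely many $n$, there is a strongly connected mixed graph on $n$ vertices, with simple cubic underlying graph, whose MCPP formulation has Chvátal rank $\Omega(n^{8/3}/\log^{5/3}n)$.*

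**Proof:** Leave the edges that come from double arcs undirected, and make every other edge of $G$ one-way in its given direction. This mixed graph has a tour, so it is strongly connected. Its formulation is a face of $P(G)$ that contains all the points $y-\varepsilon_rd$. The result follows from Proposition 1 and the proof of Theorem 1. ♦

## 6 An upper bound on the Chvátal rank

Since $P(G)$ is unbounded, the bounds for the unit cube do not apply to it. We adapt the induction on faces and binary digits of Eisenbrand & Schulz ([8]). In this section, $G$ is any connected loopless graph with $n$ vertices and $m\ge2$ edges.

**Lemma 4** *Each vertex of $\mathrm{WPP}(G)$ has entries at most $m$, and their sum is at most $mn$. Each facet is induced by an inequality with nonnegative integer coefficients bounded by $2^{O(m\log m)}$.*

**Proof:** Let $x$ be a vertex, and suppose that the edges traversed more than once contain a cycle. Choose a positive variable on each edge of the cycle. Let $z$ be $+1$ on the chosen variables that follow the cycle, $-1$ on the other chosen variables, and zero elsewhere. Then both $x+z$ and $x-z$ are tours, which is impossible. These edges therefore form a forest.

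Similarly, no edge has two positive variables with sum at least 3, because $(1,1)$ could then be added or subtracted. Each forest edge lies in a cut whose other edges are traversed once, so $|x_{ij}-x_{ji}|\le m-1$. Thus $x_{ij}+x_{ji}\le m$, and the total is at most $m+(n-1)m=mn$.

The recession cone of $\mathrm{WPP}(G)$ is generated by incidence vectors of directed cycles. The directions within a facet are therefore spanned by integer vectors with entries at most $m$ in absolute value. By Cramer's rule, the facet has an integer normal with entries at most $(2m)!\,m^{2m}$ in absolute value.

This normal gives no directed cycle a negative cost. Adding multiples of equations (2), given by shortest-path distances, makes it nonnegative without changing the sums $a_{ij}+a_{ji}$. ♦

**Theorem 2** *The Chvátal rank of $P(G)$ is $O(m^2n\log m)$. In particular, it is $O(n^3\log n)$ for cubic graphs.*

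**Proof:** Let $Z$ be a set of variables with at most one from each edge. Call the other $u=m-|Z|$ edges *open*, and let $F_Z$ be the face of $P(G)$ on which the variables in $Z$ vanish. If $F_Z$ is nonempty, it contains a tour, obtained by scaling a rational point. For $a\ge0$, let $\mathrm{opt}_Z(a)$ be the least $a$-cost of a tour in $F_Z$.

The points of $F_Z$ at which both variables of every open edge are at least 1 form a circulation polyhedron with integer lower bounds. This polyhedron, which we denote by $F_Z^+$, is integral.

We prove the following statement by induction on $u+h$: *if $a$ is integral with entries in $[0,2^h)$, then $ax\ge\mathrm{opt}_Z(a)$ is valid after $2mn(u+h)$ rounds applied to $F_Z$.* There is nothing to prove if $F_Z$ is empty, if $h=0$, or if $u=0$, when $F_Z=F_Z^+$.

Let $r=2mn(u+h-1)$ and $a'=\lfloor a/2\rfloor$. By induction, $ax\ge2a'x\ge2\,\mathrm{opt}_Z(a')$ holds on $F_Z^{(r)}$. The value $\mathrm{opt}_Z(a')$ is attained at a vertex of $\mathrm{WPP}(G)$, so Lemma 4 gives
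$$\mathrm{opt}_Z(a)\le2\,\mathrm{opt}_Z(a')+mn.$$
It is therefore enough to show that two further rounds raise by one any valid integer right-hand side $\beta<\mathrm{opt}_Z(a)$.

Suppose that $ax\ge\beta$ is valid for $Q=F_Z^{(r')}$, with $r'\ge r$, and let $Q_\beta$ be the face of $Q$ on which $ax=\beta$. Let $x_{ij}$ be a variable of an open edge. By Proposition 1,
$$Q\cap\{x_{ij}=0\}=F_{Z\cup\{x_{ij}\}}^{(r')}.$$
By induction, every point of this set has $ax\ge\mathrm{opt}_Z(a)>\beta$. Thus $x_{ij}>0$ on $Q_\beta$, and so $x_{ij}\ge1$ on $Q_\beta'$.

It follows that $Q_\beta'\subseteq F_Z^+$. Since $ax\ge\mathrm{opt}_Z(a)>\beta$ on $F_Z^+$, the set $Q_\beta'$ is empty. By Proposition 1, $ax>\beta$ on $Q'$, and hence $ax\ge\beta+1$ on $Q''$. This completes the induction.

The theorem follows by taking $Z=\emptyset$ and the facet normals of Lemma 4, for which $h=O(m\log m)$. ♦

The worst-case exponent for cubic graphs thus lies between $8/3$ and $3$; we have not determined it. The points that survive in Theorem 1 are exponentially close to $\mathrm{WPP}(G)$. The theorem therefore limits complete descriptions and exact convergence, and is compatible with the small gaps observed in the experiments of [4].
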